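\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\title{Fast Johnson-Lindenstrauss transforms into $\ell_1$ and $\ell_2$\\ with almost minimal randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We construct a random linear embedding of $N$ points of $\ell_2^n$ into $\ell_1^d$ with relative error $\eps\ge 1/N$ which uses $O(\log n+\log N\log\log N)$ random bits. For small $\eps$, the target dimension has the same leading constant as for a dense Gaussian matrix. The embedding is applied in time $O(n\log d)$ whenever $d\le n$ and $\log N\le n/\log^C n$. A companion embedding into $\ell_2^d$ attains the optimal leading constant. These results improve the randomness, the running time and the dimension in two theorems of Wolff~\cite{wolff}.
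\end{abstract}

\section{Introduction}

Our subject is the cost of the following theorem of Johnson and Lindenstrauss~\cite{jl} and of its well-known counterpart with values in $\ell_1$.
\begin{theorem}
Let $q\in\{1,2\}$ and $\eps\in(0,1)$. For every set $\mathcal X$ of $N$ points in $\ell_2^n$ there is a linear map $f\colon\ell_2^n\to\ell_q^d$ with $d=O(\eps^{-2}\log N)$ such that
\begin{equation}\label{eq:jl}
(1-\eps)\|u\|_2\le\|f(u)\|_q\le(1+\eps)\|u\|_2
\end{equation}
for all $u\in\mathcal X-\mathcal X$.
\end{theorem}
One looks for a random $f$ which violates~\eqref{eq:jl} for each fixed $u$ with probability $O(\delta)$, where $\delta$ is a small multiple of $N^{-2}$. Three resources matter: the dimension $d$, the time needed to compute $f(u)$, and the number of random bits. For small $\eps$ and $\delta$, a Gaussian matrix needs $d\approx\eps^{-2}\log(1/\delta)$ if $q=2$ and $d\approx(\pi-2)\eps^{-2}\log(1/\delta)$ if $q=1$, but it is expensive in the other two respects.

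Building on Ailon and Chazelle~\cite{ac} and Matou\v{s}ek~\cite{mat}, Wolff~\cite{wolff} treated the three resources together. His map is $PHD$, where $D$ is a diagonal of signs with limited independence, $H$ is the Walsh-Hadamard matrix and $P$ is sparse. For $q=2$ he obtains the constant $1.55$ in the dimension and time $O(n\log n+\eps^{-2}\log^3N)$ with $O(\eps^{-2}\log^3N\log n)$ bits. For $q=1$ he obtains any constant above $\pi$ and time $O(n\log n+\eps^{-4}\log^2N)$ with $O(\eps^{-4}\log^2N\log n)$ bits.

Better bounds are known for the resources taken separately. For $q=2$, Kane, Meka and Nelson~\cite{kmn} use $O(\log n+\log(1/\delta)\log(\eps^{-1}\log(1/\delta)))$ bits. The generator of Gopalan, Kane and Meka~\cite{gkm} brings this to $\log(n/\delta)$ times a power of $\log\log(n/\delta)$. General-purpose generators can also be applied to a dense matrix with values in $\ell_1$, but the resulting map is slow. As for time, Ailon and Liberty~\cite{al} achieve $O(n\log d)$ for both norms when $d\le n^{1/2-c}$. For $q=2$, Jain et al.~\cite{jain} achieve $O(n\log n)+\eps^{-2}\log^2N\log^{O(1)}n$. For $q=1$, Dirksen, Mendelson and Stollenwerk~\cite{dms} achieve $O(n\log n)$ when $\eps\le\log^{-5/2}n$ and $\log N\le c\eps^2n/\log^6n$. The last three constructions, as stated, use at least $n$ random bits, and they determine $d$ only up to a constant factor.

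We show that almost minimal randomness, nearly linear time and the Gaussian constants are attained simultaneously. Our principal result concerns $q=1$, where we know of no earlier fast transform with an almost minimal number of bits.

The construction first rotates the vector so that its norm is shared almost equally among blocks of coordinates. When $\log N$ is large, the rotation is a coined quantum walk on an expander with random signs between the steps. We prove that such a walk cannot remain concentrated on small sets. Each block is then multiplied by a small matrix that imitates a Gaussian one, and the seeds of all these matrices are produced from one short string.

Several ingredients are borrowed. Spreading a vector by local maps placed on an expander or an extractor goes back to Indyk~\cite{indyk} and Guruswami, Lee and Wigderson~\cite{glw}. Our estimate for the walk resembles the dispersive estimates of~\cite{an}. Large and small coordinates are treated separately as in~\cite{kw}. A Gaussian diagonal between two Fourier transforms appears in~\cite{fastfood,dms}. Repeated size reduction with gradually increasing independence comes from~\cite{kmn,crsw} and is combined with alphabet reduction in~\cite{gkm}. Section~\ref{sec:gen} adapts that scheme.

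\section{Notation}

Throughout, $n\ge1$, $\eps\in(0,1)$, $0<\delta\le\rho<\frac12$, and
\[
L=\Big\lceil 10\log\frac1{\eps\delta}\Big\rceil .
\]
Logarithms are natural. For $m$ a power of $2$, $H=H_m$ is the orthogonal Walsh-Hadamard matrix; it is applied in time $O(m\log m)$. Time means the number of arithmetic operations on reals. A random map is \emph{explicit} if its factors are computed from the random bits, once, in time polynomial in $n$ and $d$. We write $x_I$ for the restriction of $x$ to $I$, $\|M\|$ for the operator norm, and $\|X\|_{(k)}=(\E|X|^k)^{1/k}$.

We use the following known facts. All the constructions in them are efficient.
\begin{itemize}
\item[(F1)] A $k$-wise independent sequence of $m$ uniform elements of $\{0,1\}^r$ costs $O(k(r+\log m))$ bits. A sequence of $m$ signs with \emph{bias} $\eta$, meaning that every nonempty product of distinct signs has mean in $[-\eta,\eta]$, costs $O(\log(m/\eta))$ bits~\cite{nn}.

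\item[(F2)] Let $k$ be even. For $k$-wise independent symmetric signs, Khintchine's inequality gives $\|\sum c_i\xi_i\|_{(k)}\le\sqrt k\|c\|_2$. For $k$-wise independent centered variables bounded by $M$, with total variance at most $v$, Bernstein's inequality gives $\|\sum\xi_i\|_{(k)}\le C(\sqrt{kv}+kM)$. For $2k$-wise independent centered variables of variance one, bounded by a constant, the Hanson-Wright inequality gives $\|\ip{A\xi}{\xi}-\operatorname{tr}A\|_{(k)}\le C(\sqrt k\|A\|_{HS}+k\|A\|)$.

\item[(F3)] (Averaging samplers; see~\cite{xz}.) Let $0<\eta<\alpha<\frac12$. With $O(r+\log(1/\eta))$ bits one can draw a list of $(\alpha^{-1}\log(1/\eta))^{O(1)}$ points of $\{0,1\}^r$ on which any fixed $\phi\colon\{0,1\}^r\to[-1,1]$ has average within $\alpha$ of $\E\phi$, except with probability $\eta$. By repeating a more accurate list cyclically, we may make its length a power of $2$.

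\item[(F4)] (\cite{inw}.) With $O(r+\log T\log(wT/\eta))$ bits one can generate $T$ elements of $\{0,1\}^r$ which no branching program of width $w$, reading them once and in order, distinguishes from independent uniform ones with advantage above $\eta$.

\item[(F5)] (Kothari and Meka~\cite[Theorem 1]{km}, with the designs of~\cite{osp}.) Let $B$ be a power of $2$. With $O(\log B+\log(1/\eta)\log\log(1/\eta))$ bits one can draw $\theta\in S^{B-1}$ so that the probability of every spherical cap is within $\eta$ of its uniform measure.

\item[(F6)] (Rudelson and Vershynin~\cite[Section 3]{rv}.) If $D$ is a diagonal of $Q$ independent signs, then $\E\sup|\ip{H_QDH_Qx}{x}|\le C\sqrt{s/Q}\log^2Q$, where the supremum is over unit vectors with at most $s$ nonzero coordinates.

\item[(F7)] (Margulis, Gabber and Galil; see~\cite[Section 8]{hlw}.) For every $M$ there is an explicit $8$-regular multigraph on $M^2$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2$.
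\end{itemize}

\section{The results}

In both theorems $\kappa\in(0,1)$ is arbitrary. The constants $\eps_0,C>0$, and those implicit in $O(\cdot)$, depend only on $\kappa$.

\begin{theorem}[the $\ell_2$ case]\label{thm:2}
If $\eps\le\eps_0$, there are an explicit random linear map $f_2\colon\ell_2^n\to\ell_2^d$ with
\[
d\le(1+\kappa)\,\eps^{-2}\log(6/\delta)
\]
and an event $\Ev$ with $\Pr(\Ev)\ge1-\rho$, such that for every $u\in\ell_2^n$
\[
\Pr\big((1-\eps)\|u\|_2\le\|f_2(u)\|_2\le(1+\eps)\|u\|_2\ \big|\ \Ev\big)\ge1-2\delta .
\]
The map uses $O(\log n+L\log L)$ random bits and is applied in time
\[
O\big((n+\eps^{-\kappa}d)\log d+L\log^C(L/\rho)\big).
\]
\end{theorem}

\begin{theorem}[the $\ell_1$ case]\label{thm:1}
If $\eps\le\eps_0$, there are an explicit random linear map $f_1\colon\ell_2^n\to\ell_1^d$ with
\[
d\le(1+\kappa)(\pi-2)\,\eps^{-2}\log(2/\delta)
\]
and an event $\Ev$ with $\Pr(\Ev)\ge1-\rho$, such that for every $u\in\ell_2^n$
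\[
\Pr\big((1-\eps)\|u\|_2\le\|f_1(u)\|_1\le(1+\eps)\|u\|_2\ \big|\ \Ev\big)\ge1-2\delta .
\]
The map uses $O(\log n+L\log L)$ random bits and is applied in time
\[
O\big((n+d)\log d+L\log^C(L/\rho)\big).
\]
\end{theorem}

No relation between $n$, $\eps$ and $\delta$ is assumed. For $\eps>\eps_0$, applying the theorems with $\eps_0$ gives $d=O(\log(1/\delta))$.

To embed $N$ points, take $\delta=\rho/N^2$. Since $\Ev$ does not depend on $u$, all distances are preserved with probability at least $1-2\rho$. For fixed $\rho$ and $\eps\ge1/N$ we have $L=O(\log N)$, so the number of bits is $O(\log n+\log N\log\log N)$. The time for $f_1$ is then $O(n\log d)$ as long as $d\le n$ and $\log N\le n/\log^Cn$. We have not tried to optimize $C$.

There are two ways to dispense with the conditioning. The choice $\rho=\delta$ gives failure probability $3\delta$ and an additive term $L^{O(1)}$ in the time. Alternatively, $\Ev$ concerns at most two sign vectors of length at most $L^{1/4}$, and the proofs work for every fixed choice of them in $\Ev$. Such a choice can be found beforehand by exhaustive search in time $\exp(O(L^{1/4}))$.

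The constant $1$ in Theorem~\ref{thm:2} cannot be lowered, by the lower bound of Burr, Gao and Knoll~\cite{bgk}. If $d<n$, any $\lfloor(n-1)/d\rfloor$ matrices of size $d\times n$ annihilate a common nonzero vector, so every construction needs $\log_2(n/(d\delta))-O(1)$ bits. Hence for $d<n$ and $\eps\ge\delta$ our number of bits is optimal up to a factor $O(\log\log(1/\delta))$. We do not know how to remove this factor. For $q=2$ and $\log(1/\eps)$ much larger than $\log(1/\delta)$, the seed of~\cite{kmn} can be shorter than ours, by a factor $O(\log L)$ at most.

\section{Proofs}

The argument has five steps.
\begin{enumerate}
\item We construct a fast orthogonal matrix $U$ such that $\ip{z}{Uu}$ is small for any fixed unit vectors $u$ and $z$.
\item We deduce that $HDUu$ splits into blocks of almost equal norm.
\item We construct a small matrix whose action on one block has the Gaussian mean and almost the Gaussian variance in the $\ell_1$ norm.
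\item We generate the seeds for all blocks while keeping the sharp Gaussian tail bound.
\item We combine these parts.
\end{enumerate}
We assume $\kappa\le1/100$ and prove the theorems with $1+O(\kappa)$ in place of $1+\kappa$, which suffices. Constants $C,c$ may change from line to line. They depend only on $\kappa$ and on the exponents $\beta,\gamma$ below, which will be functions of $\kappa$. We take $\eps_0$ small enough to absorb constants into powers of $\eps$; in particular $L$ is large. Different components of the construction use independent bits.

\subsection{Random signs and a walk on an expander}

For a dimension $m$ we always write $R=m/L$. Given $\beta\in(0,\frac1{10}]$, call $m$ \emph{$\beta$-admissible} if it is a power of $4$ and
\[
m\le e^L,\qquad R\ge\min\{L^{1/\beta},\ \log^{C_0}(L/\rho)\},
\]
where $C_0=C_0(\beta)$ is large. Then $R$ is large, and the even integer $k=2\lceil10L/(\beta\log R)\rceil$ satisfies
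\begin{equation}\label{eq:k}
k\le L,\qquad k\log R=O(L),\qquad R^{-\beta k/2}\le e^{-10L}.
\end{equation}

\begin{prop}\label{prop:U}
Let $m$ be $\beta$-admissible. There are a random orthogonal $m\times m$ matrix $U$ and an event $\Ev$ with $\Pr(\Ev)\ge1-\rho/2$ such that for all unit vectors $u,z$,
\[
\Pr\big(|\ip{z}{Uu}|>R^{\beta-1/2}\ \big|\ \Ev\big)\le e^{-10L}.
\]
The matrix uses $O(L\log L)$ bits and is applied in time $O(m\log m)$. If $R\ge L^{1/\beta}$, then $\Pr(\Ev)=1$ and $O(L)$ bits suffice.
\end{prop}

The main case is $R<L^{1/\beta}$. In that case let $Q$ be the largest power of $64$ not exceeding $R^{\beta/4}$. Since $\log m=O(\log L)$, a large $C_0$ ensures $\log^{1000}(m/\rho)\le Q\le L^{1/4}$. Call a diagonal matrix \emph{thin} if its norm is at most $1$ and its rank is at most $m/Q^2$.

\begin{lemma}\label{lem:walk}
There are an integer $t_0=O(\log m/\log R)$ and an orthogonal $m\times m$ matrix $W$, depending on $Q$ random bits and applied in time $O(m\log Q)$, such that with probability at least $1-\rho/2$,
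\[
\|M_{t_0}WM_{t_0-1}\cdots WM_1\|\le1/R\qquad\text{for all thin }M_1,\dots,M_{t_0}.
\]
\end{lemma}
\begin{proof}
Put $s=Q^{39/40}$, $\tau=Q^{-1/100}$ and $F=H_QD_0H_Q$, where $D_0$ is a diagonal of independent signs. The supremum of $|\ip{Fx}{x}|$ over $2s$-sparse unit vectors $x$ is a convex function of the signs. Its Lipschitz constant is at most $\sup\|H_Qx\|_4^2\le\sup\|H_Qx\|_\infty\le\sqrt{2s/Q}$. By (F6) and Talagrand's convex concentration inequality, it is at most $\tau$ except with probability $C\exp(-cQ^{1/200})\le\rho/2$. Assume this holds. Then every submatrix of $F$ with at most $s$ rows and at most $s$ columns has norm at most $\tau$.

A power of the graph in (F7) is a $Q$-regular multigraph on $m/Q$ vertices whose nontrivial eigenvalues have modulus at most $Q^{19/20}$. Index the coordinates of $\R^m$ by its arcs (oriented edges). At each vertex, let $W$ apply $F$ to the $Q$ values on the incoming arcs and write the result on the outgoing arcs. This matrix is orthogonal and has the stated cost.

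Let $h_0=\lfloor50\log m/\log Q\rfloor$ and $t=2h_0+1$. We claim that for thin $M_0,\dots,M_t$,
\begin{equation}\label{eq:window}
\|M_tW\cdots M_1WM_0\|\le Q^{-1/200}.
\end{equation}
The lemma then follows with $t_0=(t+1)\lceil200\log R/\log Q\rceil$.

Let $X_0$ consist of the endpoints of all arcs in the supports of $M_0,\dots,M_t$. Then $|X_0|\le2(t+1)m/Q^2\le Q^{-1/20}m/Q$. By the expander mixing lemma, every $X\subset X_0$ spans at most $2Q^{19/20}|X|$ arcs. Let $X_{i+1}$ be the set of vertices of $X_i$ having more than $s$ neighbours in $X_i$, counted with multiplicity. Then $|X_{i+1}|\le2Q^{-1/40}|X_i|\le Q^{-1/50}|X_i|$. Thus the height $h(v)=\max\{i:v\in X_i\}$ takes values in $\{0,\dots,h_0\}$, and each $v\in X_0$ has at most $s$ neighbours $w\in X_0$ with $h(w)\ge h(v)$.

In~\eqref{eq:window} we may replace $W$ by its compression $\widetilde W$ to the arcs inside $X_0$. The entries of $\widetilde W$ correspond to paths $w\to v\to w'$. Let $W_1$ retain those entries for which $h(w)\ge h(v)$ and $h(w')\ge h(v)$. Up to permutations of rows and columns, $W_1$ is a direct sum of submatrices of $F$ with at most $s$ rows and columns, padded with zeros. Hence $\|W_1\|\le\tau$.

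Consider a path that uses only entries of $\widetilde W-W_1$. After any step that does not increase the height, the next step must decrease it. So the path consists of at most $h_0$ ascents, at most one level step, and at most $h_0$ descents. It has fewer than $t+1$ arcs, and therefore
\[
M_t(\widetilde W-W_1)\cdots M_1(\widetilde W-W_1)M_0=0 .
\]
Expanding this identity and using $\|\widetilde W\|\le1$, we bound the left side of~\eqref{eq:window} by $(1+\tau)^t-1\le2\tau t\le Q^{-1/200}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:U}]
By~\eqref{eq:k} and Markov's inequality, it is enough to show that $\|\ip z{Uu}\|_{(k)}\le R^{(\beta-1)/2}$, conditionally on $\Ev$.

If $R\ge L^{1/\beta}$, take $U=D_2HD_1$ with two diagonals of $k$-wise independent signs. They cost $O(k\log m)=O(L)$ bits. Each coordinate of $HD_1u$ has $\|\cdot\|_{(k)}\le\sqrt{k/m}$. Khintchine's inequality for $D_2$ and Minkowski's inequality give $\|\ip z{Uu}\|_{(k)}\le k/\sqrt m\le\sqrt{L/R}$, as required.

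Otherwise, let $\Ev$ be the event of Lemma~\ref{lem:walk}, and fix $W$ for which it holds. Put
\[
U=WD_{t_0}\cdots WD_1,
\]
where the $D_t$ are independent diagonals of signs with bias $R^{-k}$. This takes $Q+O(t_0L)=O(L\log L)$ bits and time $O(t_0m\log Q)=O(m\log m)$.

Set $u_1=u$. Given $u_t$, write $u_t=x_t+y_t$, where $y_t$ consists of the coordinates of modulus greater than $Q/\sqrt m$, and set $u_{t+1}=WD_ty_t$. All these vectors have norm at most $1$, so $y_t$ has at most $m/Q^2$ nonzero coordinates. Lemma~\ref{lem:walk} gives $\|u_{t_0+1}\|_2\le1/R$. Moreover,
\[
Uu=u_{t_0+1}+\sum_{t\le t_0}U_tD_tx_t,\qquad U_t=(WD_{t_0})\cdots(WD_{t+1})W .
\]
The pair $(U_t,x_t)$ is independent of $D_t$. Conditionally on it, $\ip z{U_tD_tx_t}$ is a linear form in the signs whose coefficient vector $a$ satisfies $\|a\|_2\le Q/\sqrt m$ and $\|a\|_1\le1$. On expanding the $k$th power, we see that its $k$th moment differs from that for independent signs by at most $R^{-k}$. Consequently
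\[
\|\ip z{Uu}\|_{(k)}\le R^{-1}+t_0\big(Q\sqrt{k/m}+R^{-1}\big)\le3t_0QR^{-1/2}\le R^{(\beta-1)/2}.\qedhere
\]
\end{proof}

\subsection{Blocks of almost equal norm}

Split $\{1,\dots,m\}$ into intervals $I_1,\dots,I_T$ of length $\lfloor m/T\rfloor$ or $\lceil m/T\rceil$. For an orthogonal matrix $V$ and a unit vector $u$, write
\begin{equation}\label{eq:blocks}
(Vu)_{I_j}=s_jx_j/\sqrt T,\qquad s_j\ge0,\quad\|x_j\|_2=1 .
\end{equation}
Then $\sum s_j^2=T$. Call $j$ \emph{heavy} if $s_j>1+\kappa$, and \emph{light} otherwise.

\begin{prop}\label{prop:V}
Let $\gamma\in(0,\frac14]$ and $\beta=\gamma/12$. Let $m$ be $\beta$-admissible and $L\le T\le mR^{-\gamma}$. There are a random orthogonal matrix $V$ and an event $\Ev$, obeying the bounds on bits, time and $\Pr(\Ev)$ of Proposition~\ref{prop:U}, such that for every unit $u$, with probability at least $1-e^{-3L}$ given $\Ev$,
\begin{equation}\label{eq:equal}
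\frac1T\sum_{j}(s_j-1)^2\le R^\gamma\frac Tm\qquad\text{and}\qquad\frac1T\sum_{j\ \mathrm{heavy}}s_j^2\le R^{\gamma-1}.
\end{equation}
\end{prop}
\begin{proof}
Take $V=HDU$, where $U$ and $\Ev$ come from Proposition~\ref{prop:U} and $D$ has $2k$-wise independent signs. These signs cost $O(k\log m)=O(L\log m/\log R)$ bits, which is within the stated bounds. Put $l=\lceil L/\log R\rceil\le L$. The unit sphere of an $l$-dimensional normed space has a $\frac12$-net of size at most $5^l$, and
\begin{equation}\label{eq:count}
\binom ml5^l\le(5eR\log R)^{2L/\log R}\le e^{3L}.
\end{equation}
Write $Uu=x+y$, where $y$ consists of the $l$ coordinates of largest modulus. By Proposition~\ref{prop:U} and~\eqref{eq:count}, except with probability $e^{-7L}$,
\[
\|y\|_2\le2R^{\beta-1/2},\qquad\|x\|_\infty\le\|y\|_2/\sqrt l\le R^{2\beta}/\sqrt m .
\]
Fix such a $U$. Let $r_j=\sqrt T\|(HDx)_{I_j}\|_2$ and $\bar r_j=(\E r_j^2)^{1/2}$. Since $\bar r_j^2=T|I_j|(1-\|y\|_2^2)/m$, we have $|\bar r_j-1|\le T/m+\|y\|_2^2\le\frac12$.

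Let $J\subset\{1,\dots,T\}$ have size $l$, and let $a\in\R^J$. The sum $\sum_Ja_jr_j^2$ is a quadratic form in the signs, with matrix $T\diag(x)HAH\diag(x)$. Here $A$ is diagonal, equal to $a_j$ on $I_j$ for $j\in J$ and zero elsewhere. By the Hanson-Wright inequality and $k\le L$,
\[
\Big\|\sum_Ja_j(r_j^2-\bar r_j^2)\Big\|_{(k)}\le CR^{4\beta}\|a\|_*,\qquad
\|a\|_*=\sqrt{T/R}\,\|a\|_2+(T/R)\|a\|_\infty .
\]
Apply Markov's inequality on a $\frac12$-net for the norm $\|\cdot\|_*$. By~\eqref{eq:k} and~\eqref{eq:count}, except with probability $e^{-7L}$,
\[
\Big|\sum_Ja_j(r_j^2-\bar r_j^2)\Big|\le CR^{5\beta}\|a\|_*\qquad\text{for all $J$ and $a$.}
\]
Choose $a_j=(r_j-\bar r_j)/(r_j+\bar r_j)$ and put $\Delta^2=\sum_J(r_j-\bar r_j)^2$. The left side equals $\Delta^2$, while $\|a\|_2\le2\Delta$ and $\|a\|_\infty\le1$. It follows that $\Delta^2\le CR^{10\beta}T/R$. We also have $\sum_J(s_j-r_j)^2\le T\|y\|_2^2$ and $\sum_J(\bar r_j-1)^2\le2LT/m+2T\|y\|_2^2$. Together these give
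\begin{equation}\label{eq:J}
\sum_{j\in J}(s_j-1)^2\le R^{11\beta-1}T\qquad\text{whenever }|J|\le l .
\end{equation}
Covering all indices by at most $2T\log R/L$ such sets yields the first inequality in~\eqref{eq:equal}. The right side of~\eqref{eq:J} is at most $LR^{-\beta}<\kappa^2l$, so there are fewer than $l$ heavy indices. Applying~\eqref{eq:J} to them, and using $s_j\le2(s_j-1)/\kappa$ for heavy $j$, yields the second inequality.
\end{proof}

As a first application, we reduce the problem to dimensions polynomial in $L/\eps$. The scheme is that of~\cite{kmn}, with two initial steps that save time.

\begin{lemma}\label{lem:pre}
There is a random linear map $\ell_2^n\to\ell_2^{n'}$, with $n'\le\min\{n,\ e^L/256,\ 256(L/\eps)^{100}\}$, which preserves the norm of any fixed vector up to a factor $1\pm2\eps^2$ with probability at least $1-\delta/2$. It uses $O(\log n+L\log L)$ bits and is applied in time $O(n\log(L/\eps))$.
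\end{lemma}
\begin{proof}
Let $n_1$ be the largest power of $2$ not exceeding $e^L/256$. If $n>n_1$, multiply the coordinates by $4$-wise independent signs, hash them pairwise independently into $n_1$ buckets, and sum each bucket, as in~\cite{ccf}. This takes $O(\log n)$ bits and time $O(n)$. The squared norm of the image of a unit vector has mean $1$ and variance at most $2/n_1$. So it is within $\eps^2$ of $1$ except with probability $\delta/4$. We may now assume $n\le n_1$.

Let $n_0$ be the least power of $256$ that is at least $(L/\eps)^{100}$. If $n\le n_0$ we are done. For a power $m$ of $256$ in $[n_0,e^L]$, use Proposition~\ref{prop:V} with $\gamma=\frac14$ and $T=m^{1/4}$. Here $R\ge L^{48}$, so $\Pr(\Ev)=1$ and $O(L)$ bits suffice. By~\eqref{eq:equal}, the map $u\mapsto\sqrt T(Vu)_{I_1}$ into dimension $m^{3/4}$ has relative error at most $m^{-1/8}$, except with probability $e^{-3L}$.

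First cut the vector into pieces of length $n_0$, and apply one and the same such map to every piece. This takes time $O(n\log n_0)$ and leaves at most $n/L$ coordinates. Then apply such maps to the whole vector, padding with zeros as needed, until the dimension is at most $n_0$. This takes $O(\log L)$ steps and total time $O(n)$. A union bound over the pieces and the steps finishes the proof.
\end{proof}

\subsection{A fast substitute for a Gaussian matrix on one block}

Let $\mu=\sqrt{2/\pi}$ and $\sigma^2=1-2/\pi$ be the mean and the variance of the modulus of a standard normal variable.

\begin{prop}\label{prop:block}
Let $b$ and $B$ be powers of $2$ with $3b/\kappa\le B\le e^L$, and assume that $b=1$ or $B\le b^3$. There is a random $b\times B$ matrix $\Gamma$, using $O(L\log L)$ bits and applied in time $O(B\log B)$, with the following property. For every unit vector $x$, the variable $X=(\|\Gamma x\|_1-b\mu)/\sqrt b$ satisfies
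\[
|X|\le\sqrt{bB},\qquad|\E X|\le e^{-10L},\qquad\E X^2\le(1+2\kappa)\sigma^2,
\]
and $\Pr(|X|>Cb^{1/100}t)\le3e^{-t}$ for $0\le t\le10L$.
\end{prop}
\begin{proof}
Put $k_*=4$ if $b=1$, and $k_*=100\lceil1+10L/\log b\rceil$ otherwise. In both cases $k_*\log B=O(L)$. Let $D$ be a diagonal of $k_*$-wise independent signs. Index the coordinates by pairs $(i,a)$ with $i\le B/b$ and $a\in\mathbb Z_b$. Put $(i,a)$ in bucket $a+\alpha_i$, where the $\alpha_i\in\mathbb Z_b$ are uniform and pairwise independent. Each bucket has $B/b$ elements, and two coordinates collide with probability at most $1/b$. Let $S\colon\R^B\to\R^b$ sum the coordinates in each bucket. Define
\[
\Gamma=\sqrt b\,H_b\,S\diag(G)\,H_BD,\qquad G=(\E\|g\|_2)\,\theta,
\]
where $g$ is standard Gaussian in $\R^B$ and $\theta$ comes from (F5) with $\eta=e^{-CL}$. Each coordinate of $\Gamma x$ is the inner product of $G$ with a unit vector determined by $D$, $S$ and $x$. Its modulus is thus at most $\sqrt B$, which gives $|X|\le\sqrt{bB}$.

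\emph{The Gaussian model.} First replace $G$ by $g$. Let $v=H_BDx$, and let $w_a$ be the squared norm of $v$ on bucket $a$. Given $D$ and $S$, the vector $Y=\Gamma x$ is centered Gaussian with covariance $\Sigma=bH_b\diag(w)H_b$. The diagonal entries of $\Sigma$ equal $1$, so $X$ has conditional mean zero. The Hermite expansion of $|t|-\mu$ starts in degree two, whence $\operatorname{Cov}(|Y_i|,|Y_j|\mid D,S)\le\sigma^2\Sigma_{ij}^2$. Since $\E\|v\|_4^4\le3/B$,
\begin{equation}\label{eq:var}
\E X^2\le\sigma^2b\,\E\sum_aw_a^2\le\sigma^2b\Big(\frac1b+\frac3B\Big)\le(1+\kappa)\sigma^2 .
\end{equation}
For even $k\le k_*$, the inequalities of Khintchine and Minkowski give $\|bw_a\|_{(k/2)}\le k$, so $\E\|\Sigma\|^{k/2}\le bk^{k/2}$. As a function of $g$, $X$ is $\|\Sigma\|^{1/2}$-Lipschitz. Gaussian concentration therefore yields
\begin{equation}\label{eq:mom}
\E X^k\le b(Ck)^k .
\end{equation}

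\emph{The spherical model.} Now take $\theta=g/\|g\|_2$. By homogeneity, the corresponding $X$ is the conditional expectation of the Gaussian one given $(\theta,D,S)$. It has mean zero, and it satisfies~\eqref{eq:var} and~\eqref{eq:mom} by Jensen's inequality.

\emph{The actual $\theta$.} For $|y|\le\sqrt B$ we have $|y|=\sqrt B\sum_{j\in\mathbb Z}c_je^{i\pi jy/\sqrt B}$ with $|c_j|\le1/(1+j^2)$. For fixed $D$ and $S$ this gives an expansion, valid on the whole sphere,
\[
X=\sum_\nu a_\nu e^{i\ip{\xi_\nu}{\theta}},\qquad\sum_\nu|a_\nu|(1+\|\xi_\nu\|_2)^{1/2}\le CB .
\]
The weight is submultiplicative, so $X^k$ has such an expansion with bound $(CB)^k$. By (F5) and integration by parts, $\E e^{i\ip\xi\theta}$ differs from its value for uniform $\theta$ by at most $2\min\{1,\eta\|\xi\|_2\}\le2(\eta\|\xi\|_2)^{1/2}$. Hence every moment of $X$ of order at most $k_*$ is within $2\sqrt\eta(CB)^{k_*}$ of its spherical value. We choose $\eta$ so that this is at most $e^{-10L}$. This proves the bounds on the first two moments, and it preserves~\eqref{eq:mom}.

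The tail bound is trivial for $t<1$. If $t\ge1$ and $b>1$, use~\eqref{eq:mom} with $k=100\lceil1+t/\log b\rceil\le400t$ to get $\Pr(|X|>400Cb^{1/100}t)\le b^{1-k/100}\le e^{-t}$. If $b=1$, the Gaussian bound for spherical caps and (F5) give $\Pr(|X|>2t)\le2e^{-2t^2}+2\eta\le3e^{-t}$.
\end{proof}

\subsection{A generator that keeps the Gaussian tail bound}\label{sec:gen}

\begin{prop}\label{prop:gen}
Let $A\ge1$, $CA^{16}L\le T\le e^L$ and $1\le p\le L$. With $O(r+L\log L)$ bits one can generate $Z_1,\dots,Z_T\in\{0,1\}^r$ with the following property. Suppose that $\phi_1,\dots,\phi_T\colon\{0,1\}^r\to\R$ satisfy, under the uniform measure,
\[
|\E\phi_j|\le e^{-L},\qquad\E\phi_j^2\le1,\qquad\Pr(|\phi_j|>At)\le3e^{-t}\quad(0\le t\le10L).
\]
Then
\[
\Pr\Big(\Big|\sum_j\phi_j(Z_j)\Big|>(1+\kappa)\sqrt{2pT}\Big)\le2e^{-p}+e^{-L}.
\]
\end{prop}
\begin{proof}
The generator is recursive. At every level we add one fresh uniform string, modulo $2$, to all outputs of that level. Each output is then uniform, given the bits of the preceding levels, and we use this to bound the effect of truncations. For the rest of the argument we condition on the added string, which only translates the functions.

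Let $\psi_j$ be $\phi_j\mathbf 1_{\{|\phi_j|\le10AL\}}$ minus its mean. By the Cauchy-Schwarz inequality this mean has modulus at most $2e^{-L}$. So replacing $\phi_j$ by $\psi_j$ changes the sum by at most $2$, except with probability $3Te^{-10L}$. We have $\E\psi_j^2\le1$, $|\psi_j|\le11AL$ and $\E e^{|\psi_j|/(2A)}\le C$.

We use (F4) in the following form. Suppose that $T\le L^{100}$ and that the functions are bounded by $T\alpha$. After rounding their values to multiples of $\alpha/T$, a program of width $L^{O(1)}$ computes their sum. Thus, with $O(r+L\log L)$ bits, any tail bound for independent arguments holds for the generated ones, with the threshold increased by $\alpha$ and the probability by $e^{-2L}$.

\emph{The case $T\le L^{100}$.} For $\lambda=\sqrt{2p/T}$, the assumption on $T$ gives
\[
\E e^{\pm\lambda\psi_j}\le1+\lambda^2/2+O((\lambda A)^3)\le e^{(1+\kappa)\lambda^2/2}.
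\]
So the independent sum exceeds $(1+\kappa/2)\sqrt{2pT}$ in modulus with probability at most $2e^{-p}$. We conclude by (F4) with $\alpha=1$.

\emph{The case $T>L^{100}$.} Call a family of $T$ functions \emph{$v$-regular} if each has mean zero, variance at most $v$, and modulus at most $T^{1/8}\sqrt v$. The $\psi_j$ are $1$-regular, since $11AL\le T^{1/8}$. The following step reduces any $v$-regular family $(\psi_j)$ of size $T>L^{100}$ to a regular family of size about $\sqrt T$.

Draw a list by (F3) with accuracy $T^{-3}$ and $\eta=e^{-10L}$. Its length is $T^{O(1)}$. Except with probability $2Te^{-10L}$, every $\psi_j$ has, on this list, mean at most $T^{-2}\sqrt v$ in modulus and second moment at most $(1+T^{-2})v$. Fix such a list, and center the functions on it.

Divide the indices into $T'=\lceil T/g\rceil$ groups of size at most $g=\lceil\sqrt T\rceil$, and put $k=2\lceil250L/\log T\rceil\le L$. A string $y$ of $O(k\log T)=O(L)$ bits selects $k$-wise independent uniform entries of the list, one for each member of a group $J$. These entries are the outputs for that group. Let $\Psi_J(y)$ be the sum of the centered functions at these entries. Its variance is at most $v'=g(1+T^{-2})v$, and by (F2),
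\[
\|\Psi_J\|_{(k)}\le C\big(\sqrt{kv'}+kT^{1/8}\sqrt v\big)\le CL\sqrt{v'} .
\]
Hence $|\Psi_J|\le CLT^{1/50}\sqrt{v'}\le\frac12(T')^{1/8}\sqrt{v'}$ outside a set of measure $T^{-k/50}\le e^{-10L}$. Set $\Psi_J$ to zero on that set and center it. The result is a $v'$-regular family of $T'$ functions on $\{0,1\}^{O(L)}$, and the next level generates their arguments.

Except with probability $3Te^{-10L}$, this step changes the sum by at most $T^{-1}\sqrt v+T'e^{-5L}\sqrt{v'}\le L^{-2}\sqrt{Tv}$. Moreover, $T'v'\le(1+3T^{-1/2})Tv$. The first step costs $O(r+L)$ bits and each later one costs $O(L)$.

Let $T$ again denote the initial size. After $O(\log L)$ steps we reach a $v_*$-regular family of size $T_*\in[L^{49},L^{100}]$ with $T_*v_*\le(1+1/L)T$, and the sum has changed by at most $\sqrt T/L$. The final functions are bounded by $T_*^{1/8}\sqrt{v_*}\le\sqrt T/L^2$. By Bernstein's inequality, their independent sum exceeds $(1+\kappa/2)\sqrt{2pT}$ in modulus with probability at most
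\[
2\exp\Big(-\frac{(1+\kappa/2)^2p}{1+O(1/L)}\Big)\le2e^{-p}.
\]
We conclude by (F4) with $\alpha=\sqrt{v_*}$. The generator depends only on the sizes of the families and of their domains, and not on the functions.
\end{proof}

\subsection{The proofs of the main results}

In both cases we first apply Lemma~\ref{lem:pre}, and then pad with zeros to an admissible dimension $m\ge n'$. It remains to construct a map on $\ell_2^m$ with $O(L\log L)$ bits and time $O(m\log m)$ whose error on a fixed unit vector $u$ is at most $(1-\kappa)\eps$, except with conditional probability $3\delta/2$. Our choices will satisfy $d\ge\eps^{-2}\log(2/\delta)\ge\eps^{-1.9}L$ and $\log m=O(\log d)$, so the running times in the theorems follow from the values of $m$. We use the notation~\eqref{eq:blocks} and the inequality
\begin{equation}\label{eq:kappa}
(1+\kappa)^4\le(1-3\kappa)\sqrt{1+30\kappa}.
\end{equation}

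\subsubsection{The $\ell_2$ case ($q=2$)}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Put $p=\lceil\log(2/\delta)\rceil$, $d=\lceil(1+30\kappa)\eps^{-2}p\rceil$ and $\gamma=\kappa/1000$. Let $m$ be the least power of $4$ that is at least $\max\{n',\ \eps^{-\kappa}d,\ L\log^C(L/\rho)\}$.

\emph{Case 1: $R\le\eps^{-1000}$.} Then $R^\gamma\le\eps^{-\kappa}$, so Proposition~\ref{prop:V} applies with $T=d$. Fix $V$ satisfying~\eqref{eq:equal}. Pad the blocks to length $B$, the least power of $2$ that is at least $m/d$. Let $\theta(z)$ be the vector of (F5) with seed $z$ and $\eta=e^{-20L}$. With $Z_j$ from Proposition~\ref{prop:gen}, define
\[
f_2(u)=\big(\sqrt B\,\ip{\theta(Z_j)}{(Vu)_{I_j}}\big)_{j\le d}.
\]
Writing $Y_j(z)=\sqrt B\ip{\theta(z)}{x_j}$, we have
\[
\|f_2(u)\|_2^2-1=\frac1d\sum_js_j^2\big(Y_j(Z_j)^2-1\big).
\]
The heavy indices contribute at most $BR^{\gamma-1}\le2R^\gamma L/d\le\kappa\eps$ in modulus. For uniform $\theta$ we have $\E Y_j^2=1$, $\E Y_j^4\le3$ and $\Pr(|Y_j|>t)\le2e^{-t^2/2}$. Passing to (F5) changes the two moments by at most $2\eta B^2$ and the tail by at most $2\eta$. So Proposition~\ref{prop:gen} applies, with $A=O(1)$, to $\phi_j=s_j^2(Y_j^2-1)/(\sqrt2(1+\kappa)^3)$ for light $j$ and $\phi_j=0$ for heavy $j$. Except with probability $\delta+e^{-L}$, the light indices contribute at most $2(1+\kappa)^4\sqrt{p/d}\le2(1-3\kappa)\eps$ in modulus. Taking square roots finishes this case.

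\emph{Case 2: $R>\eps^{-1000}$.} Now $m\le L^C\eps^{-100}\le L^CR^{1/10}$, so $\log m=O(\log L)$. Apply Proposition~\ref{prop:V} with $T$ a power of $4$ in $[L\sqrt R,4L\sqrt R)$, and fix $V$ satisfying~\eqref{eq:equal}. Note that $T\ge d$. Let $U'$ come from Proposition~\ref{prop:U} in dimension $T$ with $\beta=\frac1{10}$. This dimension is admissible if the exponent $C$ in the definition of $m$ is large. Let $\Ev$ be the intersection of the events belonging to $V$ and $U'$.

Partition the line into intervals of equal standard Gaussian measure, their number being a large constant power of $2$. For a standard normal $g$, let $\bar g$ be its conditional expectation given its interval, and let $\nu^2=\E\bar g^2$. We can make $1-\nu^2$ as small as we wish in terms of $\kappa$. Let $\xi_1,\dots,\xi_m$ be $4L$-wise independent copies of $\bar g/\nu$; they cost $O(L\log L)$ bits. With $P$ the projection onto the first $d$ coordinates, define
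\[
f_2(u)=\sqrt{T/d}\;PU'\big(\ip{\xi_{I_j}}{(Vu)_{I_j}}\big)_{j\le T}=d^{-1/2}PU'(Y+y),
\]
where $Y_j=\ip{\xi_{I_j}}{x_j}$ and $y_j=(s_j-1)Y_j$.

We first dispose of $y$. Since $Y_j^2\le Cm/T$, the heavy indices contribute at most $CLR^\gamma$ to $\|y\|_2^2$. The light ones give a positive semidefinite quadratic form in $\xi$, with norm at most $1$ and trace at most $R^\gamma T^2/m\le16LR^\gamma$. By (F2) with $k=2L$, we get $\|y\|_2^2\le CLR^\gamma$ except with probability $e^{-2L}$. Split the first $d$ coordinates into at most $2d/L$ sets of size at most $L$. Apply Proposition~\ref{prop:U} to a $\frac12$-net of the unit vectors supported on each set. As $U'$ is independent of $y$, except with probability $e^{-L}$ in total,
\[
d^{-1}\|PU'y\|_2^2\le CL^{-1}(T/L)^{-4/5}\|y\|_2^2\le CR^{\gamma-2/5}\le\eps^4 .
\]

For fixed $U'$ we have $\|PU'Y\|_2^2=\ip{\Pi\xi}{\xi}$, where $\Pi$ is an orthogonal projection of rank $d$. To bound the moment of order $2p\le2L$ of $\ip{\Pi\xi}{\xi}-d$, we may assume that $\xi_i=\bar g_i/\nu$ for a standard Gaussian vector $g\in\R^m$. Then
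\[
\nu^2\big(\ip{\Pi\xi}\xi-d\big)=\E\big[\ip{\Pi g}g-d\ \big|\ \xi\big]-\sum_i\Pi_{ii}\zeta_i,\qquad\zeta_i=\Var(g_i\mid\xi_i)-(1-\nu^2).
\]
A standard normal variable conditioned on an interval has variance at most $1$. So the $\zeta_i$ are independent, centered, bounded by $1$, and of variance at most $1-\nu^2$. Since $0\le\Pi_{ii}\le1$ and $\sum\Pi_{ii}=d$, (F2) gives $\|\sum\Pi_{ii}\zeta_i\|_{(2p)}\le\kappa\sqrt{pd}$.

The variable $\chi=\ip{\Pi g}g-d$ satisfies $\E e^{\pm\lambda\chi}\le\exp(d\lambda^2/(1-2\lambda))$ for $0<\lambda<\frac12$. Take $\lambda=\sqrt{p/d}\le\eps$ and use $\chi^{2p}\le(2p/(e\lambda))^{2p}e^{\lambda|\chi|}$. This gives $\|\chi\|_{(2p)}\le2^{1/(2p)}(1+\kappa)\,2\sqrt{pd/e}$. By Jensen's inequality,
\[
\|\ip{\Pi\xi}\xi-d\|_{(2p)}\le2^{1/(2p)}(1+\kappa)^4\,2\sqrt{pd/e}.
\]
Markov's inequality and~\eqref{eq:kappa} show that $\big|d^{-1}\|PU'Y\|_2^2-1\big|\le2(1-3\kappa)\eps$ except with probability $2e^{-p}\le\delta$. Together with the bound on $PU'y$, this completes the proof.
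\end{proof}

\subsubsection{The $\ell_1$ case ($q=1$)}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Put $p=\log(2/\delta)$, $d_*=(1+30\kappa)(\pi-2)\eps^{-2}p$ and $\gamma=1/20$. Let $m$ be the least power of $4$ that is at least $\max\{n',\ 6d_*/\kappa,\ L\log^C(L/\rho)\}$. If $m\ge\eps^{-2}d_*$, take $b=1$. Otherwise let $b$ be the power of $2$ in $(\frac12\eps^{-3/2},\eps^{-3/2}]$. Set
\[
T=\lceil d_*/b\rceil,\qquad d=Tb\le(1+\kappa)d_*,\qquad K=m/d,
\]
and let $B$ be the least power of $2$ that is at least $m/T=Kb$.

We check the hypotheses of the three propositions we need. We have $K\ge3/\kappa$ and
\begin{equation}\label{eq:R}
K\eps^{-1.9}\le R\le CK\eps^{-2}.
\end{equation}
If $b=1$, then $K\ge\frac12\eps^{-2}$, so $R\le CK^2$ and $R^\gamma/(Kb)\le C\eps^{1.8}$. If $b>1$, then $K\le\eps^{-2}$, so $R^\gamma/(Kb)\le C\eps^{1.3}$ and $B\le2b\eps^{-2}\le b^3$. In both cases
\begin{equation}\label{eq:bias}
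R^\gamma T/m\le\kappa\eps .
\end{equation}
Moreover, $T\ge p\eps^{-1/2}$ and $L\le Cp\log(1/\eps)$, while $A=Cb^{1/100}$ satisfies $A^{16}\le C\eps^{-1/4}$. Hence $T\ge CA^{16}L$. Thus Propositions~\ref{prop:V}, \ref{prop:block} and~\ref{prop:gen} all apply.

Let $V$ and $\Ev$ come from Proposition~\ref{prop:V}. Let $\Gamma(z)$ be the matrix of Proposition~\ref{prop:block} with seed $z$, and draw $Z_1,\dots,Z_T$ by Proposition~\ref{prop:gen}. Pad each block to length $B$ and define
\[
f_1(u)=\frac{\sqrt T}{\mu d}\Big(\Gamma(Z_j)(Vu)_{I_j}\Big)_{j\le T}\in\R^d .
\]
This takes $O(L\log L)$ bits and time $O(m\log m)$.

Fix $V$ satisfying~\eqref{eq:equal}, and put $X_j(z)=(\|\Gamma(z)x_j\|_1-b\mu)/\sqrt b$. Since $\sum s_j^2=T$, we have $\sum s_j=T-\frac12\sum(s_j-1)^2$. Therefore
\[
\|f_1(u)\|_1-1=-\frac1{2T}\sum_j(s_j-1)^2+\frac{\sqrt b}{\mu d}\sum_js_jX_j(Z_j).
\]
By~\eqref{eq:equal} and~\eqref{eq:bias}, the first term has modulus at most $\kappa\eps$. For heavy $j$ we use $s_j\le s_j^2$ and $|X_j|\le\sqrt{bB}$. By~\eqref{eq:equal} and~\eqref{eq:R}, their total contribution has modulus at most
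\[
\mu^{-1}\sqrt B\,R^{\gamma-1}\le C\big(K\eps^{-3/2}\big)^{1/2}\big(K\eps^{-1.9}\big)^{-0.95}\le C\eps^{1.05}\le\kappa\eps .
\]
Finally, put $\phi_j=s_jX_j/((1+\kappa)^2\sigma)$ for light $j$ and $\phi_j=0$ for heavy $j$. By Proposition~\ref{prop:block}, these functions satisfy the assumptions of Proposition~\ref{prop:gen}. Except with probability $\delta+e^{-L}$, the contribution of the light indices has modulus at most
\[
\frac{\sqrt b}{\mu d}(1+\kappa)^3\sigma\sqrt{2pT}=(1+\kappa)^3\sqrt{\frac{(\pi-2)p}{d}}\le(1-3\kappa)\eps,
\]
where we used $2\sigma^2/\mu^2=\pi-2$ and~\eqref{eq:kappa}. The three errors add up to at most $(1-\kappa)\eps$, as required.
\end{proof}

\end{document}
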